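# Multi-Organizational Scheduling: Core Stability for the Makespan Costs Θ(log m) Spare Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study organizations that pool identical machines to process sequential, non-preemptive jobs without exchanging money. Chen, Durand, and Hatschka (2025) ask for schedules that no single organization wants to leave. We ask for schedules in the *core*: no group can leave with its machines and make all its members strictly better off. The platform may add *spare machines*, which a leaving group cannot use.

When every organization minimizes its own makespan, we determine the worst-case number of spare machines up to a constant factor. If the organizations own $m$ machines, then $O(\log m)$ spare machines always suffice, and $\Omega(\log m)$ are sometimes necessary. In particular, the core can be empty. If groups leave only for an improvement by a factor greater than $1+\varepsilon$, the answer is $\Theta(\log(1/\varepsilon))$, independently of the size of the system. For the sum of completion times, a number of spare machines logarithmic in the number of jobs gives stability up to the waiting time of one job per organization. These upper bounds are existence results, and we do not obtain them in polynomial time.

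## 1 Introduction

In multi-organizational scheduling (MOS), several organizations contribute machines and jobs to a common platform [Pascual et al., 2009]. Each cares only about its own jobs and is free to leave. Chen et al. [2025] therefore require schedules to be *individually rational*: every organization must do at least as well as in an optimal schedule on its own machines. Such schedules always exist, and Chen et al. analyze the complexity of finding a best one.

Individual rationality does not, however, keep a platform together. Two universities, one with short jobs and one with long jobs, may both gain by leaving and sharing their clusters with each other. A schedule that withstands every such joint withdrawal lies in the *core*, and we call it *stable*. Existence is now the first question. If stable schedules can fail to exist, the operator will want to know how much additional hardware restores them.

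**Main contributions.** We answer both questions for the makespan. Let $m$ be the number of machines owned by the organizations, $n$ the number of jobs, and $p_{\max}$ the largest processing time. A group leaves only if all its members strictly gain, and it cannot take spare machines with it.

- The core can be empty, and no constant number of spare machines repairs this. Some instances need $\Omega(\log m)$ of them, with $n$ and $p_{\max}$ polynomial in $m$ (Theorem 1).
- Every instance has a stable schedule with $O(1+\log\min\{m,n,p_{\max}\})$ spare machines (Theorem 2).
- For stability up to a factor $1+\varepsilon$, the worst-case number of spare machines is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$ (Corollary 1). The factor $2$ needs none and is attainable in polynomial time (Proposition 1).

For the sum of completion times, we prove upper bounds only (Theorem 3). With $O(1+\log\min\{n,p_{\max}\})$ spare machines, we obtain stability up to the waiting time of one job per organization. One further machine per organization gives exact stability.

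The upper bounds in Theorems 2 and 3 round a fractional combination of coalitions. That combination comes from Scarf's lemma, and we do not know how to find it efficiently.

The lower bound must defeat every schedule, however it distributes the gains from cooperation. We first construct tasks with deadlines that need logarithmically more machines than a fractional solution does. MOS has no deadlines, and those implied by individual rationality can always be met. We therefore enforce our deadlines through competition between two large organizations: if too many deadlines are missed, one of the two can assemble a group that leaves.

Table 1 lists the results. Proofs of statements marked (⋆) are in the appendix.

**Related work.** Approximation algorithms for MOS under constraints for single organizations were given by Pascual et al. [2009], Cohen et al. [2011], and Durand and Pascual [2021]. Skowron and Rzadca [2013] consider coalitions, but measure fairness by the Shapley value. Sequencing games [Curiel et al., 1989] and alliances of service providers [Cohen et al., 2016] allow payments. We know of no earlier existence or non-existence result for the core in the model of Chen et al.

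Spare machines are a non-monetary analogue of the cost of stability [Bachrach et al., 2009]. The strategy of rounding a solution from Scarf's lemma [Scarf, 1967] is due to Nguyen and Vohra [2018]. Closest to our question, Csáji and Nguyen [2026] use it to stabilize kidney exchanges by adding altruistic donors. Our rounding lemma adapts the discrepancy arguments of Beck and Fiala [1981] and Bohus [1990]. Eisenbrand et al. [2013] connected such arguments to bin packing.

For bin packing, the additive gap of the configuration linear program is $O(\log \mathrm{OPT})$ [Hoberg and Rothvoss, 2017]. It was recently shown to be unbounded [OpenAI, 2026]; see also Doron-Arad [2026] and [Slot trees, 2026]. From this line of work we borrow the idea of encoding intervals in the differences between long items. Nested intervals were used for lower bounds on machine minimization by Chuzhoy and Naor [2006]. An integrality gap alone does not imply an empty core, since it rules out only one vector of deadlines.

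## 2 Preliminaries

We write $[z]=\{1,\dots,z\}$. Logarithms are binary.

An instance consists of organizations $O_1,\dots,O_k$. Organization $O_i$ owns $m_i\ge1$ identical machines and a non-empty set $J_i$ of jobs. Job $j$ has a positive integer processing time $p_j$. We put $m=\sum_i m_i$, $n=\sum_i|J_i|$, $n_{\max}=\max_i|J_i|$, and $p_{\max}=\max_jp_j$. Note that $k\le\min\{m,n\}$.

**Schedules and objectives.** A *schedule* gives each job $j$ a machine and an integer start time $s_j\ge0$. The job runs during $[s_j,s_j+p_j)$, and jobs on the same machine do not overlap. We often use the standard fact that half-open intervals can be placed on $\mu$ machines if and only if no time lies in more than $\mu$ of them.

The *makespan* $C^i_{\max}(\sigma)$ of $O_i$ in a schedule $\sigma$ is the largest completion time of its jobs. Their sum is $C^i_\Sigma(\sigma)$. Below, $C$ stands for either objective.

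**Core stability.** A *coalition* is a non-empty set $S\subseteq[k]$. An *$S$-schedule* places the jobs of its members on $m(S)=\sum_{i\in S}m_i$ machines. A *schedule with $x$ spare machines* places all jobs on at most $m+x$ machines.

**Definition 1.** Let $\varepsilon\ge0$. A coalition $S$ *$\varepsilon$-blocks* a schedule $\sigma$ if some $S$-schedule $\sigma'$ satisfies
$$(1+\varepsilon)\,C^i(\sigma')<C^i(\sigma)\qquad\text{for all }i\in S.$$
A schedule is *$\varepsilon$-stable* if no coalition $\varepsilon$-blocks it. For $\varepsilon=0$, we say *blocks* and *stable*.

A schedule is individually rational exactly when no coalition of size one blocks it.

**Example 1.** Three organizations own one machine each. The processing times are $1,1$ for $O_1$, then $2,2$ for $O_2$, and $4$ for $O_3$. Working separately gives makespans $(2,4,4)$. This is individually rational and minimizes the global makespan. Yet $O_1$ and $O_2$ block it: they run a job of length $1$ and then a job of length $2$ on each of their machines. The resulting schedule has makespans $(1,3,4)$ and is stable.

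**Central problem.** How many spare machines guarantee that a stable, or $\varepsilon$-stable, schedule exists?

**Remarks.** Requiring a strict gain for every member is standard for games without transfers, and it is essential here. Take $q$ organizations with two machines and one unit job, and $2q$ organizations with one machine and two unit jobs. With fewer than $q=m/4$ spare machines, some job ends after time $1$. Its owner and one organization of the other kind could finish all their jobs at time $1$. Hence linearly many spare machines would be needed if indifferent members joined a withdrawal.

Moving a job to an earlier free position preserves stability. When no such move remains, no machine is idle before the last start time. Thus every stable schedule can be turned into one whose global makespan is at most twice the optimum on the same machines [Graham, 1966].

| Objective | Guarantee | Always sufficient | Sometimes necessary |
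|---|---|---|---|
| $C_{\max}$ | stable | $O(\log N)$ [T2] | $\Omega(\log N)$ [T1] |
| $C_{\max}$ | $\varepsilon$-stable | $O(\log(1/\varepsilon))$ [T2] | $\Omega(\log(1/\varepsilon))$ [T1] |
| $C_{\max}$ | $1$-stable | $0$ [P1] | – |
| $C_\Sigma$ | stable up to one job | $\Delta$ [T3] | ? |
| $C_\Sigma$ | stable | $\min\{k+\Delta,\ n_{\max}\Delta\}$ [T3] | ? |

*Table 1: Numbers of spare machines. Here $N$ is any one of $m$, $n$, and $p_{\max}$, and $\Delta=256\log(2\min\{n,p_{\max}\})$. Asymptotic bounds refer to $N\to\infty$ and $\varepsilon\to0$.*

## 3 Minimizing the Makespan

Throughout this section, every organization minimizes its makespan.

### 3.1 General Lower Bound

**Theorem 1.** *For every integer $x\ge0$, there is an instance with $m,n,p_{\max}\le 2^{800(x+1)}$ that has no stable schedule with $x$ spare machines. It has no $\varepsilon$-stable one either if $\varepsilon\le2^{-800(x+1)}$.*

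We begin with an auxiliary construction. A *task* $j$ has an integer processing time $p_j\ge1$ and an integer deadline $d_j\ge p_j$. Its *latest start* is $d_j-p_j$. A set of tasks *fits* on $\mu$ machines if some schedule on these machines meets all deadlines.

**Lemma 1.** *For every even $h\ge2$, there are an integer $b$ with $6^h/2\le b\le6^h$ and a set $X$ of $6b$ tasks with deadlines at most $16b$ such that:*

1. *There are sets $X_1,\dots,X_4\subseteq X$ of $3b$ tasks each, such that each set fits on $b$ machines and every task lies in exactly two of them.*
2. *The set $X$ does not fit on fewer than $2b+h/6$ machines.*

*Proof.* Let $W=6^h$ and $w_\ell=6^{h-\ell}$ for $\ell\in[h]$. Partition $[0,W)$ into intervals of length $2w_\ell$, called the *cells of level $\ell$*. The total number of cells is $b=\frac12\sum_{\ell=1}^h6^\ell$, so $W/2\le b\le W$.

For each cell $[r,r+2w)$, create six tasks:

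- Two *heads*, with positions $r$ and $r+w$. A head with position $c$ has processing time and deadline $W+c$.
- A *short* and a *long middle task*, with processing times $2W$ and $2W+w$. Both have latest start $W+r+w$.
- Two *tails*, with positions $r$ and $r+w$. A tail with position $c$ has processing time $4W$ and latest start $3W+c$.

There is one exception: on every even level, the tail with position $0$ receives position $W$ instead. All deadlines are at most $8W\le16b$.

**Property 1.** For each cell $[r,r+2w)$, each $c\in\{r,r+w\}$, and each $e\in\{0,w\}$, form a triple. It consists of the cell's head with position $c$, the cell's middle task of length $2W+e$, and a tail with position $c+e$. In this order, the triple fits on one machine.

Every head and every middle task lies in two triples. The triples of level $\ell$ request each multiple of $w_\ell$ strictly between $0$ and $W$ twice as a tail position, and level $\ell$ has one tail there. Over all levels, positions $0$ and $W$ are requested $h$ times each and have $h/2$ tails each. We can therefore choose the tails so that every task lies in exactly two of the $4b$ triples.

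Join two triples if they share a task. This graph has maximum degree at most $3$. By the theorem of Hajnal and Szemerédi [1970], a graph of maximum degree at most $d$ has a proper $(d+1)$-coloring whose classes differ in size by at most one. We obtain four classes of $b$ disjoint triples each. Their task sets are the required $X_1,\dots,X_4$.

**Property 2.** Suppose that $X$ fits on $2b+z$ machines, and fix a corresponding schedule. A middle task that starts at time $W+s$ has *offset* $s$. For an integer $t\in[0,W)$, let

- $A(t)$ count the heads with position at most $t$,
- $B(t)$ count the middle tasks with offset at most $t$, and
- $E(t)$ count the long middle tasks whose offset $s$ and length $2W+w$ satisfy $s\le t<s+w$.

At time $W+t$, the $2b-A(t)$ heads with position greater than $t$ are running. So are the middle tasks counted by $B(t)$, because none of them ends before $2W$. Thus
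$$B(t)-A(t)\le z. \tag{1}$$

At time $3W+t$, exactly $2b-B(t)+E(t)$ middle tasks are running. The $A(t)-h/2$ tails with position at most $t$ are also running, because they have started and cannot end before $4W$. Thus
$$E(t)-B(t)+A(t)\le h/2+z. \tag{2}$$

Adding twice (1) to (2) gives
$$\Phi(t):=E(t)+B(t)-A(t)\le h/2+3z. \tag{3}$$

Write $A_\ell,B_\ell,E_\ell,\Phi_\ell$ for the contributions of level $\ell$, and put $w=w_\ell$. We show that every interval of length $6w$ in $[0,W)$ contains an interval of length $w$ on which $\Phi_\ell\ge1$. All these intervals have integer endpoints.

Call a middle task *due at $t$* if its latest start is at most $W+t$. Such a task is counted by $B(t)$. On level $\ell$, the number of due tasks is $A_\ell(t)-1$ if $t$ lies in the first half of its cell, and $A_\ell(t)$ if $t$ lies in the second half.

The given interval contains $[r-w,r+2w)$ for some cell $[r,r+2w)$ of level $\ell$. Let $j$ be the long middle task of that cell, and let $s\le r+w$ be its offset.

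- Suppose that $s<r-w$, and take $t\in[r-w,r)$. This is the second half of a cell, and $j$ is counted by $B_\ell(t)$ without being due. Hence $B_\ell(t)\ge A_\ell(t)+1$.
- Suppose that $s\ge r-w$, and take $t\in[s,s+w)$. Then $E_\ell(t)\ge1$. Either $t\ge r+w$ lies in the second half of a cell, or $j$ is counted by $B_\ell(t)$ without being due. Either way, $B_\ell(t)\ge A_\ell(t)$.

In both cases, $\Phi_\ell\ge1$ on the chosen interval. Start with $[0,W)$ and apply this for $\ell=1,\dots,h$. The nested intervals end in an integer $t$ with $\Phi(t)\ge h$. By (3), $z\ge h/6$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $h=72x+38$, and set
$$H=16b,\quad M=7b+3(x+1),\quad m=2M+12b,\quad P=4m,\quad \Lambda=4P.$$

We create the following organizations, which own $m$ machines in total:

- Two *providers*. Each owns $M$ machines and $MP$ unit jobs.
- For every task $j\in X$, a *client* $a_j$. It owns one machine, one *payload* job of length $\Lambda p_j$, and two *marker* jobs of length $\Lambda d_j+P$.
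- For every task $j\in X$, a *guard* $g_j$. It owns one machine, two *plug* jobs of length $\Lambda H$, and two *marker* jobs of length $\Lambda d_j+2P+\Lambda H$.

Clients and guards are called *customers*, and $\{a_j,g_j\}$ is the *team* of $j$. Let $T_o$ be the length of the markers of customer $o$. They are its longest jobs.

*Intuitively, a customer pays by postponing its markers, which frees early time for the providers. A customer that waits longer than $P$ pays as much as it can, so both providers would like to recruit it. The plugs keep the machines of the client's markers busy after those markers end.*

Fix a schedule $\sigma$ with $x$ spare machines. The *delay* $\delta_o\ge0$ of customer $o$ is its makespan minus $T_o$. Call $o$ *late* if $\delta_o>P$.

**Claim 1.** *At least $x+1$ customers are late.*

*Proof.* Suppose not. Then at least $6b-x$ teams are *punctual*, meaning that neither member is late. Consider the times $q_t=\Lambda t+3P$ for $t=0,\dots,H-1$. For the punctual team of a task $j$, the following hold.

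- The client's markers start by time $P$ and end no earlier than $\Lambda d_j+P$. They run at every $q_t$ with $t<d_j$.
- The plugs start by time $\Lambda d_j+3P$ and end no earlier than $\Lambda H$. They run at every $q_t$ with $t\ge d_j$.
- The guard's markers run at every $q_t$.

At each $q_t$, every punctual team thus occupies at least four machines with jobs other than its payload. So the number of running payloads is at most
$$m+x-4(6b-x)=2b+11x+6.$$

The payload of a punctual team has length $\Lambda p_j$ and runs within $[0,\Lambda d_j+2P)$. It therefore covers $q_t$ for exactly $p_j$ consecutive indices $t$, all in $\{0,\dots,d_j-1\}$. Run task $j$ in the corresponding slots $[t,t+1)$. Give each of the at most $x$ remaining tasks its own machine.

Then $X$ fits on $2b+12x+6<2b+h/6$ machines, contrary to Lemma 1. ⋄

**Claim 2.** *Some coalition blocks $\sigma$.*

*Proof.* Let $\tau$ be the larger of the providers' makespans. If $\tau>P$, that provider blocks alone, so assume $\tau\le P$. Since $2MP\le(m+x)\tau$ and $m+x\le4M$, we also have $\tau\ge P/2=2m$.

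Put $e_o=\min\{\delta_o,\tau\}$. Each marker of $o$ starts by time $\delta_o$ and is longer than $\tau$. It thus occupies at least $\tau-e_o$ units of $[0,\tau)$. Subtracting these amounts from the time that a team's two machines supply gives
$$y_j:=2\tau-2(\tau-e_{a_j})-2(\tau-e_{g_j})=2(e_{a_j}+e_{g_j}-\tau).$$
All unit jobs run within $[0,\tau)$, so
$$2MP\le(2M+x)\tau+\sum_{j\in X}y_j. \tag{4}$$

By Claim 1, there is a set $U$ of exactly $x+1$ late customers. For $c\in[4]$, let $Y_c=\{j\in X_c:y_j>0\}$, and let $U_c$ consist of the members of $U$ whose task is not in $X_c$. Every task lies in exactly two of the four sets. By averaging and (4), some $c$ satisfies
$$\sum_{j\in Y_c}y_j+\tau|U_c|\ \ge\ \frac12\Big(\sum_{j\in X}y_j+(x+1)\tau\Big)\ \ge\ M(P-\tau)+\frac\tau2. \tag{5}$$

Let $S$ consist of a provider with makespan $\tau$, the teams of the tasks in $Y_c$, and the customers in $U_c$. It owns $\mu=M+2|Y_c|+|U_c|\le m$ machines. We first schedule its customers.

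1. Take a schedule of $Y_c$ on $b$ machines that meets the deadlines. Scale it by $\Lambda$ and postpone it by $P$. This schedules the payloads, and the payload of $a_j$ ends by $T_{a_j}$.
2. For each $j\in Y_c$, put the four markers of its team on four further machines. Start the markers of each member $o$ at time $e_o-1$. This time is non-negative, because $y_j>0$ and $e_{a_j},e_{g_j}\le\tau$. Start the plugs at time $\Lambda d_j+2P$ on the machines of the client's markers, which are free by then. The plugs end at $T_{g_j}$.
3. For each $o\in U_c$, start its at most four jobs at time $P$, each on a further machine.

We use at most $b+4|Y_c|+4|U_c|$ machines. This is at most $\mu$, since $|Y_c|\le3b$ and $|U_c|\le x+1$. A team member $o$ now has makespan $T_o+e_o-1$, and a customer $o\in U_c$ has makespan $T_o+P$. In both cases, this is less than $T_o+\delta_o$.

Within $[0,\tau-1)$, only the markers from step 2 run, each for $\tau-e_o$ units. By (5), the number of free unit slots in this period is
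$$M\tau+\sum_{j\in Y_c}y_j+\tau|U_c|-\mu\ \ge\ MP+\frac\tau2-m\ \ge\ MP.$$
The provider can therefore finish by time $\tau-1$, and $S$ blocks $\sigma$. ⋄

It remains to bound the size of the instance. We have $m=26b+6x+6\le32\cdot6^h\le2^{200(x+1)}$. There are at most $4m^2$ unit jobs and $42b\le2m$ other jobs, each of length at most $2\Lambda H+2P\le40m^2$. The total processing time is thus at most $84m^3<m^4\le2^{800(x+1)}$. This also bounds $n$ and $p_{\max}$.

Finally, remove all idle time from a blocking schedule. Every member then has a makespan below $m^4$ and gains at least one unit. Hence the coalition also $\varepsilon$-blocks for every $\varepsilon\le m^{-4}$. ∎

### 3.2 Existence and Algorithmic Results

A simple rule prevents any coalition from improving by more than a factor of two. It combines the ratio order of Smith [1956] with list scheduling [Graham, 1966].

**Proposition 1** (⋆). *A $1$-stable schedule without spare machines can be computed in polynomial time.*

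To match Theorem 1, we need three lemmas. The first provides targets that no coalition can beat, together with a fractional way of meeting them. It applies to both objectives.

**Lemma 2** (⋆). *Let $C\in\{C_{\max},C_\Sigma\}$. There are at most $k$ triples $(S_q,\sigma_q,\lambda_q)$, each consisting of a coalition, an $S_q$-schedule, and a positive weight, such that:*

1. *For every $i\in[k]$, we have $\sum_{q:\,i\in S_q}\lambda_q=1$.*
2. *Put $u_i=\max_{q:\,i\in S_q}C^i(\sigma_q)$. For every coalition $S$ and every $S$-schedule $\sigma'$, some $i\in S$ has $C^i(\sigma')\ge u_i$.*

Consequently, any schedule with $C^i(\sigma)\le(1+\varepsilon)u_i$ for all $i$ is $\varepsilon$-stable.

For every job of $O_i$ and every $q$ with $i\in S_q$, take the job's interval in $\sigma_q$ with weight $\lambda_q$. We call this family the *fractional schedule*. The weights of each job sum to $1$. The *load* of a weighted family of intervals at time $t$ is the total weight of the intervals containing $t$. At every time, the fractional schedule has load at most
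$$\sum_q\lambda_q\,m(S_q)=\sum_i m_i=m. \tag{6}$$

The second lemma rounds such weights. We state it in a form that also serves Section 4. There are finitely many *items*, partitioned into *groups*. Each item has finitely many *options*, with positive weights that sum to $1$. An option has a non-negative cost and consists of at most $\kappa$ half-open intervals, which inherit its weight. All these intervals, counted with multiplicity, are partitioned into *zones*.

**Lemma 3.** *Suppose that the intervals of each zone have at most $N$ distinct endpoints, where $N\ge2$. Then one option per item can be selected such that:*

1. *For every zone and every time $t$, the number of its selected intervals containing $t$ exceeds its original load at $t$ by at most $128\kappa\log N$.*
2. *In every group, the total cost of the selected options, with at most one of them omitted, is at most the group's original weighted cost.*

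*Proof.* We change the weights until all are $0$ or $1$. An option is *live* while its weight is strictly between $0$ and $1$. Other weights are never changed. An item is *open* if it has a live option, in which case it has at least two.

Each zone has two sorted lists, one of its left endpoints and one of its right endpoints, with multiplicity. An entry has the weight of its option and is live if that option is. Each list maintains disjoint *blocks* of entries. Initially, its blocks are the at most $N$ classes of entries of equal value.

Before each step, we *rebuild* every list that has fewer than $16\kappa$ times as many live entries as blocks. To do so, we discard its blocks and cut its live entries, in sorted order, into new blocks of exactly $32\kappa$ entries. Fewer than $32\kappa$ entries remain at the end and belong to no block. Afterwards, every list has at least $16\kappa$ times as many live entries as blocks.

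A rebuild more than halves the number of blocks, and a list without blocks is never rebuilt. Each list is thus rebuilt at most $1+\log N\le2\log N$ times.

Suppose that $\nu>0$ options are live. A step changes their weights while preserving

- the total weight of each open item,
- the weighted cost of each group with at least two open items, and
- the total weight of each current block.

There are at most $\nu/2$ equations of the first kind and at most $\nu/4$ of the second. The lists have at most $2\kappa\nu$ live entries, so there are at most $\nu/8$ of the third. This is fewer than $\nu$ equations in total. Hence some non-zero direction preserves all of them, and we follow it until another weight reaches $0$ or $1$. The process terminates, and we select the options of weight $1$.

For the first property, fix a list and consider the total weight of its entries of value at most $t$. It is unchanged before the first rebuild. After any rebuild, these entries consist of whole blocks, entries that are no longer live, and fewer than $32\kappa$ others. Their total weight therefore changes by at most $32\kappa$ until the next rebuild or the end of the process. Overall, it changes by at most $64\kappa\log N$. The load of a zone at $t$ is this quantity for its left endpoints minus the same quantity for its right endpoints. The first property follows.

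For the second property, consider the first moment at which a group has at most one open item. Its weighted cost still has its original value, and all its other items already have their final options. Since costs are non-negative, omitting the open item proves the claim. ∎

In this section, the items are jobs, $\kappa=1$, and all costs are zero. To obtain bounds independent of $n$ and $p_{\max}$, we round only the large jobs. The third lemma inserts the others.

**Lemma 4.** *Suppose that every job $j$ has a deadline $D_j$ and a family of weighted intervals within $[0,D_j)$, each of length at least $p_j$, whose weights sum to $1$. Suppose that the total load never exceeds $m$.*

*Divide the jobs into large and small ones, and select one interval for every large job. Assume that, for an integer $x\ge1$ and a number $\eta\ge0$,*

- *at every time, the number of selected intervals exceeds the load of the large jobs by at most $x$, and*
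- *every small job satisfies $p_j\le(\frac1{3m}+\eta)D_j$.*

*Then some schedule on $m+2x$ machines completes every job $j$ by time $(1+\eta)D_j$.*

*Proof.* Reserve the selected intervals on the $m+2x$ machines. This is possible because at most $m+x$ of them overlap. Let $f_z(D)$ be the unreserved time of machine $z$ within $[0,D)$.

At every time, the number of unreserved machines is at least $x$ plus the load of the small jobs. Integrating gives
$$\sum_z f_z(D)\ \ge\ xD+\sum_{j\text{ small},\ D_j\le D}p_j. \tag{7}$$

Assign the small jobs to machines in order of non-decreasing deadline. When job $j$ is considered, let $v_z$ be the total length of the small jobs already assigned to $z$. By (7), some machine satisfies
$$f_z(D_j)-v_z\ \ge\ \frac{xD_j}{m+2x}\ \ge\ \frac{D_j}{3m}.$$
Assign $j$ to it. The small jobs on this machine then have total length at most $f_z(D_j)+\eta D_j$.

Now fix a machine $z$ and a time $D$. Since $f_z$ is non-decreasing, its small jobs with deadline at most $D$ have total length at most $f_z(D)+\eta D$. Its large jobs with deadline at most $D$ have total length at most $D-f_z(D)$. Running all jobs of each machine in deadline order, without idle time, gives the required schedule. ∎

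**Theorem 2.** *Every instance has*

1. *a stable schedule with $\Delta=256\log(2\min\{n,p_{\max}\})$ spare machines,*
2. *a stable schedule with $O(1+\log m)$ spare machines, and*
3. *for each $0<\varepsilon\le1/2$, an $\varepsilon$-stable schedule with $O(\log(1/\varepsilon))$ spare machines.*

*The hidden constants are absolute.*

*Proof.* Take the targets $u_i$ and the fractional schedule given by Lemma 2. Every interval of a job of $O_i$ ends by time $u_i$.

**Part 1.** If $n\le p_{\max}$, put all intervals into one zone. It has at most $2nk\le2n^2$ distinct endpoints.

Otherwise, let zone $z$ contain the intervals that start in $[zp_{\max},(z+1)p_{\max})$. Their endpoints are integers in $[zp_{\max},(z+2)p_{\max})$. So each zone has at most $2p_{\max}$ distinct endpoints, and each time is covered by intervals of at most two zones.

In both cases, Lemma 3 and (6) give one interval per job such that at most $m+\Delta$ intervals overlap. The resulting schedule meets all targets and is therefore stable.

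**Part 2.** For $j\in J_i$, put $D_j=u_i$, and call $j$ large if $p_j>D_j/(3m)$. The jobs of $O_i$ have total length at most $mu_i$, so at most $3m^2$ of them are large. Each job has at most $k$ intervals. The large jobs thus have at most $3m^2k^2\le3m^4$ intervals in total.

Apply Lemma 3 to the large jobs with a single zone. Then apply Lemma 4 with $x=\lceil128\log(6m^4)\rceil$ and $\eta=0$. All targets are met with $2x$ spare machines.

**Part 3.** We use time stretching, as in Afrati et al. [1999], to leave few endpoints at each time scale. Powers of two may have negative exponents here. Let $\eta$ be the power of two in $(\varepsilon/6,\varepsilon/3]$, and put $K=4/\eta^2$.

Multiply all endpoints in the fractional schedule by $1+\eta$. The load remains at most $m$. For $j\in J_i$, put $D_j=(1+\eta)u_i$, and call $j$ large if $p_j>\eta D_j$.

For a large job $j$, let $\gamma_j$ be the power of two in $(\eta p_j/4,\eta p_j/2]$. Its stretched intervals have length at least $p_j+2\gamma_j$. Move each left endpoint up to the next strictly larger multiple of $\gamma_j$, and round each right endpoint down to a multiple of $\gamma_j$. The intervals still have length at least $p_j$, and the load does not increase. Since
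$$D_j<p_j/\eta<4\gamma_j/\eta^2=K\gamma_j,$$
all endpoints of $j$ now lie in $[\gamma_j,K\gamma_j)$.

For $z\in\mathbb Z$, let zone $z$ contain the intervals of the large jobs with $K^z\le\gamma_j<K^{z+1}$. As $K$ is a power of two, their endpoints are multiples of $K^z$ in $[K^z,K^{z+2})$. So each zone has at most $K^2$ distinct endpoints, and each time is covered by intervals of at most two zones.

Apply Lemma 3 to the large jobs, and then Lemma 4 with $x=\lceil256\log(K^2)\rceil=O(\log(1/\varepsilon))$. With $2x$ spare machines, each $O_i$ finishes by $(1+\eta)^2u_i\le(1+\varepsilon)u_i$. ∎

Together, Theorems 1 and 2 give matching bounds.

**Corollary 1.** *Fix one of the parameters $m$, $n$, and $p_{\max}$. The least number of spare machines that guarantees a stable schedule whenever this parameter is at most $N$ is $\Theta(\log N)$ as $N\to\infty$. The least number that guarantees an $\varepsilon$-stable schedule in every instance is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

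## 4 Minimizing the Sum of Completion Times

For the makespan, each job could choose its interval from a different schedule $\sigma_q$ without harming its owner. For the sum of completion times, such a mixture may exceed the owner's target. The second property of Lemma 3 limits the excess to the waiting time of one job.

Let $\omega_i(\sigma)$ be the largest start time of a job of $O_i$. We call $\sigma$ *stable up to one job* if no coalition $S$ has an $S$-schedule $\sigma'$ with
$$C^i_\Sigma(\sigma')<C^i_\Sigma(\sigma)-\omega_i(\sigma)\qquad\text{for all }i\in S.$$

**Theorem 3.** *Let $\Delta=256\log(2\min\{n,p_{\max}\})$. For the sum of completion times, every instance has*

1. *a schedule with $\Delta$ spare machines that is stable up to one job, and*
2. *a stable schedule with $\min\{k+\Delta,\ n_{\max}\Delta\}$ spare machines.*

*Proof.* Apply Lemma 2 with $C=C_\Sigma$, and use the zones from Part 1 of Theorem 2. Let $L_i$ be the total processing time of $O_i$.

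First, let the items be the jobs and the groups be the organizations. The cost of an option is its start time. The weighted cost of group $i$ is
$$\sum_{q:\,i\in S_q}\lambda_q\big(C^i_\Sigma(\sigma_q)-L_i\big)\ \le\ u_i-L_i.$$
Lemma 3 gives a schedule $\sigma$ with $\Delta$ spare machines in which the start times of all but one job of $O_i$ sum to at most $u_i-L_i$. Hence $C^i_\Sigma(\sigma)-\omega_i(\sigma)\le u_i$, and the first statement follows from Lemma 2.

Next, move the omitted job of each organization to a new machine and start it at time $0$. Every organization now meets its target, so $k+\Delta$ spare machines give stability.

Finally, let the items be the organizations. For each $q$ with $i\in S_q$, give $O_i$ an option of weight $\lambda_q$ and cost zero that consists of all its intervals in $\sigma_q$. Every option meets the target $u_i$. Lemma 3 with $\kappa=n_{\max}$ yields a stable schedule with $n_{\max}\Delta$ spare machines. ∎

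## 5 Conclusion

Protecting a shared platform against single withdrawals requires no additional hardware. For the makespan, protecting it against all joint withdrawals requires logarithmically many spare machines in the worst case, and this many always suffice.

Three questions remain open. First, can the schedules of Theorem 2 be computed in polynomial time? The rounding and insertion steps are efficient, so it would suffice to compute the triples of Lemma 2. Second, do logarithmically many spare machines give exact stability for the sum of completion times? Theorem 3 shows this when $k$ or $n_{\max}$ is constant, and we have no lower bound for this objective. Third, how hard is it to decide whether a given instance has a stable schedule without spare machines?

## Appendix: Additional Material for Section 3

### A.1 Proof of Proposition 1

Let $L_i$ be the total processing time of $O_i$, and put $\rho_i=m_i/L_i$. Number the organizations so that $\rho_1\ge\dots\ge\rho_k$, and set $\rho_{k+1}=0$. List their jobs in this order, and append each job to a least loaded machine. In the resulting schedule $\sigma$, every job of $O_i$ starts by time $D_i=(L_1+\dots+L_i)/m$.

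Suppose that an $S$-schedule $\sigma'$ has $C^i_{\max}(\sigma')<D_i$ for all $i\in S$. The $D_i$ are positive and increasing, so $\sum_{a\in S\cap[i]}L_a<m(S)D_i$ for every $i\in[k]$. Summation by parts gives
$$m(S)=\sum_{i=1}^k(\rho_i-\rho_{i+1})\sum_{a\in S\cap[i]}L_a\ <\ m(S)\sum_{i=1}^k(\rho_i-\rho_{i+1})D_i=m(S),$$
a contradiction.

Thus every $S$-schedule $\sigma'$ has a member $i\in S$ with $C^i_{\max}(\sigma')\ge D_i$. For this member,
$$C^i_{\max}(\sigma)\le D_i+\max_{j\in J_i}p_j\le2\,C^i_{\max}(\sigma').$$
Hence $\sigma$ is $1$-stable. ∎

### A.2 Proof of Lemma 2

We use the following consequence of Scarf's lemma, due to Aharoni and Fleiner [2003]. Suppose that each vertex $v$ of a finite hypergraph has a linear order $\succeq_v$ on its incident edges. Then there are edge weights $y_e\ge0$, summing to at most $1$ at every vertex, such that every edge $e$ contains a vertex $v$ with
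$$\sum_{f\ni v,\ f\succeq_v e}y_f=1. \tag{8}$$

Take the organizations as vertices. For every coalition $S$ and every $S$-schedule in which each machine works from time $0$ without gaps, create an edge on $S$. There are finitely many such edges. Organization $O_i$ prefers edges with smaller $C^i$ and breaks ties arbitrarily.

To distinguish parallel edges, add a private vertex to each edge. If (8) holds at the private vertex of $e$, then $y_e=1$, so (8) also holds at every organization in $e$. We may therefore always take $v$ to be an organization.

Applying (8) to an edge of the coalition $\{i\}$ shows that the weights at $O_i$ sum to exactly $1$. Consider the non-negative solutions of these $k$ equations whose support is contained in that of $y$. They form a non-empty polytope, and a vertex $\lambda$ of it has at most $k$ positive coordinates. These give the triples and the first property.

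For the second property, take any $S$-schedule $\sigma'$ and remove its idle time, which increases no objective value. Apply (8) to the resulting edge. For some $i\in S$, every edge at $O_i$ with positive $y$-weight has objective value at most $C^i(\sigma')$. This includes every edge at $O_i$ with positive $\lambda$-weight, so $u_i\le C^i(\sigma')$. ∎
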